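# Removing the Benjamini–Yekutieli penalty for exact two-sample tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Benjamini–Yekutieli procedure and Döhler's discrete version of it pay a factor of order $\log n$ for testing $n$ dependent hypotheses. We show that no factor depending on $n$ is needed for exact two-sample tests of binary responses, however the responses depend on each other. For one-sided conditional binomial tests under independent assignment or Poisson sampling, the factor is one. For Fisher's exact test at level $\alpha$ it is $O(\log(e/\alpha))$, uniformly over all margins, once both groups contain at least a constant times $\log^5(8n/\alpha)$ subjects. For McNemar's test no such result holds.

## 1. Introduction

When $n$ hypotheses $H_1,\dots,H_n$ are tested together, a common aim is to keep the false discovery rate (FDR) below a level $\alpha$. The step-up procedure of Benjamini and Hochberg (1995), abbreviated BH, uses the critical values $\alpha r/n$. Benjamini and Yekutieli (2001) justified it under positive regression dependence. They also showed that it is valid under any dependence after division by $h_n=\sum_{r\le n}1/r$ (the BY procedure).

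For the binomial, Fisher and McNemar tests, the null distribution functions $F_j$ of the $p$-values are known. Döhler (2016) proved that a step-up procedure with critical values $0=c_0\le c_1\le\dots\le c_n$ satisfies

$$\mathrm{FDR}(c)\le D_I(c):=\sum_{j\in I}\sum_{r=1}^n\frac{F_j(c_r)-F_j(c_{r-1})}{r},\tag{1}$$

where $I$ indexes the true hypotheses. This yields the discrete BY procedure (DBY), defined by $\sum_jF_j(c_r)\le\alpha r/h_n$. For *independent* tests, Döhler, Durand and Roquain (2018) obtained the bound

$$B_I(c):=\sum_{j\in I}\max_{1\le r\le n}\frac{F_j(c_r)}{r}.\tag{2}$$

We always have $B_I\le D_I\le h_nB_I$, the second inequality by summation by parts.

The factor $h_n$ is attained by some joint distribution of uniform $p$-values (Guo and Rao, 2008). The closed and anchored BY procedures of Xu et al. (2025) and Ramdas (2026) improve on BY but retain this factor: if $r$ of the $p$-values equal $p$ and the rest equal one, they reject nothing unless $p\le\alpha r/(nh_n)$. Removing it requires information on how the $p$-values arise. Wei (2026) showed that for two-sided Gaussian tests with any correlation matrix, BH has FDR at most $e\alpha$ under the global null. That result does not cover exact tests, whose null distributions can be far from Gaussian at every sample size.

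Here we use the sampling design and leave the dependence between the responses unrestricted. For conditional binomial tests we replace (1) by the independence bound (2). For Fisher's exact test we replace it by a bound of order $B_I\log(e/B_I)$. Section 2 contains these results and the procedures they give, and Section 3 discusses their limits. The appendix treats McNemar's test.

## 2. Theoretical results

Every subject belongs to group 1 or group 2 and has a response vector in $\{0,1\}^n$. Let $S_j$ and $\bar S_j$ count the subjects with event $j$ in the two groups, and let $a_j=S_j+\bar S_j$.

The step-up procedure computes $R=\max\{r:p_{(r)}\le c_r\}$ and rejects the $R$ hypotheses with $p_j\le c_R$. If no such $r$ exists, $R=0$. As in (1), the critical values are non-random, so probabilities are conditional on anything used to compute them. We write FDP for the false discovery proportion, $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail, and $C$ for absolute constants that may change from line to line.

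### 2.1. Conditional binomial tests

For a known $\theta\in(0,1)$, the one-sided $p$-value is $p_j=f(S_j,\bar S_j)$, where

$$f(s,\bar s)=P\big(\mathrm{Bin}(s+\bar s,\theta)\ge s\big).$$

Let $F_j$ be its distribution function when $a_j$ is fixed and $S_j\sim\mathrm{Bin}(a_j,\theta)$. Then $F_j(t)\le t$.

**Assumption 1.** One of the following designs applies.

(a) *Randomised trial.* Each subject has two fixed potential response vectors, one for each group. Subjects enter group 1 independently with probability $\theta$. Under $H_j$, the two vectors of every subject agree in coordinate $j$.

(b) *Conditional model.* The response vectors are fixed. Subject $i$ belongs to group 1 with probability $\pi_i$, independently of the others. Under $H_j$, every subject with event $j$ has $\pi_i\le\theta$.

(c) *Poisson sampling.* The groups are independent. Group $g$ consists of a Poisson$(\nu_g)$ number of independent vectors with an arbitrary law $Q_g$, and $\theta=\nu_1/(\nu_1+\nu_2)$. Under $H_j$, $Q_1(y_j=1)\le Q_2(y_j=1)$.

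**Proposition 1.** *Under Assumption 1, every step-up procedure satisfies*

$$\mathrm{FDR}(c)\le E\,B_I(c).$$

*The expectation is needed only in design (c), where the null margins are random.*

**Comments.** The bound is never worse than (1), and it is sharp to first order. To see this, take design (b) with all $\pi_i=\theta$ and all $a_j$ equal, and suppose the maximum in (2) occurs at a divisor $r$ of $n$. Let each of $n/r$ disjoint sets of subjects carry $r$ of the events. Then $\mathrm{FDR}\ge1-(1-F_1(c_r))^{n/r}\ge1-e^{-B_I}$.

The proof rests on the observation that these designs make the $p$-values positively dependent even when the responses are not. The remaining step is the telescoping argument of Benjamini and Yekutieli (2001); see also Blanchard and Roquain (2008).

**Lemma 1.** *Let $S$ be integer valued and let $\rho$ take values in $\{0,\dots,n\}$. Suppose that $P(\rho\ge r\mid S=k)$ is non-decreasing in $k$ for every $r$. Then, for $k_1\ge\dots\ge k_n$,*

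$$\sum_{r=1}^n\frac1rP(\rho=r,\ S\ge k_r)\le\max_{r}\frac{P(S\ge k_r)}r .$$

*Proof.* Discard the $r$ with $P(S\ge k_r)=0$. Put $u_r=P(\rho\ge r\mid S\ge k_r)$ and $u_{n+1}=0$. The hypothesis gives $P(\rho\ge r+1\mid S\ge k_r)\ge u_{r+1}$. Hence $P(\rho=r\mid S\ge k_r)\le u_r-u_{r+1}$, and these differences sum to at most one. ∎

*Proof of Proposition 1.* The number $f(s,\bar s)$ is the probability that $s$ successes occur before the $(\bar s+1)$st failure in Bernoulli$(\theta)$ trials. So it is non-increasing in $s$ and non-decreasing in $\bar s$. Adding a subject to group 1, or removing one from group 2, therefore increases no $p$-value and cannot decrease $R$. This applies to true and false hypotheses alike.

Fix $j\in I$. In designs (a) and (b), let $T_i$ indicate that subject $i$ is in group 1. Then $R$ is a non-decreasing function of the $T_i$, and $S_j$ is the sum of the $T_i$ over a fixed set. By Efron (1965), the conditional mean of a non-decreasing function of independent Bernoulli variables, given their sum, is non-decreasing in that sum. After integrating out the other $T_i$, we see that $P(R\ge r\mid S_j=k)$ is non-decreasing in $k$.

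In design (c), condition on $a_j$. Given $S_j=k$, the subjects with event $j$ are $k$ independent draws from $Q_1(\cdot\mid y_j=1)$ and $a_j-k$ independent draws from $Q_2(\cdot\mid y_j=1)$. The other subjects are independent of these and of $(S_j,a_j)$. We pass from $k$ to $k+1$ by adding a draw to group 1 and deleting one from group 2, so the same monotonicity holds. Moreover, $S_j$ is conditionally binomial with success probability at most $\theta$.

In every design, $\{p_j\le c_r\}$ is an upper tail of $S_j$ with conditional probability at most $F_j(c_r)$. Lemma 1 with $\rho=R$ bounds the conditional contribution of $H_j$ to the FDR by $\max_rF_j(c_r)/r$. Take expectations and sum over $j\in I$. ∎

### 2.2. Fisher's exact test

With fixed group sizes, a subject can enter group 1 only if another leaves it, and the preceding monotonicity is lost.

**Assumption 2.** Group 1 is a uniformly random subset $T$ of size $m$ of the $N$ subjects. For $j\in I$, the set $A_j$ of subjects with event $j$ is fixed, and $p_j$ is a function of $S_j=|A_j\cap T|$. Each set $\{p_j\le t\}$ is the union of a lower and an upper tail of $S_j$, either of which may be empty. The $p$-values of false hypotheses are arbitrary.

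This covers one-sided, two-sided and mid-$p$ versions of Fisher's test, with $F_j$ computed from the hypergeometric law. It holds in completely randomised trials. It also holds conditionally for two independent samples whose null coordinates have the same joint law, the usual setting for permutation methods (Westfall and Wolfinger, 1997). The sets $A_j$ may have any sizes and overlap in any way.

**Proposition 2.** *There are absolute constants $C_0$ and $C$ with the following property. Let Assumption 2 hold, let $B_I(c)\le\beta$ with $\beta\in(0,1]$, and suppose that*

$$\min(m,N-m)\ge C_0\log^5(8n/\beta).\tag{3}$$

*Then $M=\max_{r\le n}r^{-1}\#\{j\in I:p_j\le c_r\}$ satisfies*

$$P(M>\lambda)\le C\beta/\lambda\qquad(\lambda>0),\tag{4}$$

*and consequently*

$$\mathrm{FDR}(c)\le C\beta\log(e/\beta).\tag{5}$$

**Comments.** Since $\mathrm{FDP}\le\min(1,M)$, inequality (4) also bounds the tail of the FDP. Under the global null it gives $\mathrm{FDR}\le C\beta$.

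The passage from (4) to (5) is the linking argument of Su (2018). An example of the kind used there shows that the order in (5) cannot be improved. Take one true hypothesis with balanced margins, $c_r=r/(2n)$ and $N\to\infty$. When its $p$-value lies in $(c_{r-1},c_r]$, set $r-1$ other $p$-values to zero and the rest to one. Then $B_I\to1/(2n)$ and $\mathrm{FDR}\to h_n/(2n)$.

We treat rare events by monotonicity and frequent events by comparison with a Gaussian vector. Condition (3) ensures that these two methods together cover every margin. The Gaussian ingredient is a weighted form of the maximal inequality of Wei (2026), from which we take the logarithmic smoothing.

**Lemma 2.** *Let $Z$ be a centred Gaussian vector with unit variances, and put $P_j=2\bar\Phi(|Z_j|)$. For weights $w_j>0$ with sum $w$,*

$$P\Big(\sup_{s>0}s^{-1}\#\{j:P_j\le w_js\}>\lambda\Big)\le 2ew/\lambda .$$

*Proof.* Put $k_t(p)=t^{-1}\log_+(t/p)$ for $t\le1$, and $k_t=k_1$ for $t>1$. This is the density of $\min(t,1)V_1V_2$, where $V_1,V_2$ are independent uniform variables. Since $-\log(2\bar\Phi(|z|))$ is even and convex, $Y_s=\sum_jw_jk_{w_js}(P_j)$ is an even convex function of $Z$.

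Fix $y>0$ and $s_0>s_1>\dots>s_l$. The events $K_i=\{Y_{s_1}\le y,\dots,Y_{s_i}\le y\}$, with $K_0$ the whole space, are given by symmetric convex sets. Anderson's inequality (1955) states that the centred Gaussian measure of such a set is non-increasing as the set is translated along a ray from the origin. Writing $Z$ as $Z_j$ times a fixed vector plus an independent remainder, we find that $P(K_i\mid P_j=p)$ is non-decreasing in $p$. Hence

$$e_{ij}(s)=E\big[k_{w_js}(P_j)\mathbf 1_{K_i}\big]$$

lies in $[0,1]$ and is non-decreasing in $s$. Splitting $K_l^c$ at the first exceedance gives

$$yP(K_l^c)\le\sum_jw_j\sum_{i=1}^l\big(e_{i-1,j}(s_i)-e_{ij}(s_i)\big)\le\sum_jw_j\sum_{i=1}^l\big(e_{i-1,j}(s_{i-1})-e_{ij}(s_i)\big)\le w .$$

By continuity in $s$, $P(\sup_sY_s>y)\le w/y$.

Finally, $t^{-1}\mathbf 1\{p\le t\}\le e\,k_{et}(p)+e$. The supremum in the lemma is therefore at most $e\sup_sY_s+ew$. This proves the claim for $\lambda\ge2ew$, and it is trivial otherwise. ∎

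We also use three classical facts about a sum $X$ of independent Bernoulli variables with mean $\mu$ and variance $\sigma^2>0$. Hypergeometric variables are distributed as such sums (see Pitman, 1997).

- **(F1)** If $\mu$ is an integer, then $P(X\ge\mu)\ge1/2$ (Jogdeo and Samuels, 1968).
- **(F2)** $\sup_k|\sigma P(X=k)-\varphi((k-\mu)/\sigma)|\le C/\sigma$ (Platonov's local limit theorem; see Pitman, 1997).
- **(F3)** $P(X\ge\mu+z\sigma)\ge\bar\Phi(z)/2$ whenever $z\ge0$ and $\sigma\ge C(1+z)^3$ (Feller, 1943).

*Proof of Proposition 2.* Inequality (5) follows by integrating $\min(1,C\beta/\lambda)$ over $(0,1)$, so we prove (4). Put

$$L=\log(8n/\beta)\ge2,\qquad\theta=m/N,\qquad\tau=\theta(1-\theta),\qquad v=N\tau\ge C_0L^5/2 .$$

**Step 1: reduction to upper tails.** For $j\in I$ let $w_j=\max_rF_j(c_r)/r+\beta/n$. Then $\sum_{j\in I}w_j\le2\beta$ and $w_j\ge e^{-L}$.

Replacing $A_j$ by its complement exchanges the two tails, so we may assume $a_j\le N/2$. Each tail in $\{p_j\le c_r\}$ has probability at most $rw_j$. Lower tails become upper tails when the groups are exchanged, and our hypotheses are symmetric in the groups.

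For integers $r\ge1$, let $k_{jr}$ be the least $k\ge0$ with $P(S_j\ge k)\le rw_j$. It is non-increasing in $r$. It now suffices to prove (4) for

$$M_l=\max_{r\le n}r^{-1}\#\{j\in J_l:S_j\ge k_{jr}\},\qquad l=1,2,$$

where $J_1=\{j\in I:a_j\le N/L\}$ and $J_2=I\setminus J_1$.

Throughout, $T^*$ is a set containing each subject independently with probability $\theta$. A star marks quantities computed from $T^*$ with the same thresholds.

**Step 2: rare events.** The variable $M_1$ is a non-decreasing function of the set $T$. Given its size, $T^*$ is uniform, so $P(M_1^*>\lambda\mid|T^*|=k)$ is non-decreasing in $k$. By (F1),

$$P(M_1>\lambda)\le2P(M_1^*>\lambda).$$

This comparison is familiar from random graph theory.

Let $\rho$ be the largest $r\le n$ with $\#\{j\in J_1:S_j^*\ge k_{jr}\}>\lambda r$, or zero if there is none. It is non-decreasing in $T^*$, so Efron's theorem and Lemma 1 give

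$$\lambda P(M_1^*>\lambda)\le\sum_{j\in J_1}\sum_{r=1}^n\frac{P(\rho=r,\ S_j^*\ge k_{jr})}r\le\sum_{j\in J_1}\max_{r\le n}\frac{P(S_j^*\ge k_{jr})}r.\tag{6}$$

To compare the tails of $S_j^*$ and $S_j$, write

$$\frac{P(S_j=k)}{P(S_j^*=k)}=\frac{P(\mathrm{Bin}(N-a_j,\theta)=m-k)}{P(\mathrm{Bin}(N,\theta)=m)}.$$

The binomial variable in the numerator has mean $m-a_j\theta$ and variance in $[v/2,v]$. For large $C_0$, (F2) bounds the ratio below by a positive absolute constant whenever $|k-a_j\theta|\le3\sqrt v$.

Since $\operatorname{Var}S_j^*\le v/L$ and $L\le\sqrt v$, Bernstein's inequality gives $P(|S_j^*-a_j\theta|>3\sqrt v)\le2e^{-L}$. Thus

$$P(S_j^*\ge k_{jr})\le CP(S_j\ge k_{jr})+2e^{-L}\le Crw_j .$$

Together with (6), this proves (4) for $M_1$.

**Step 3: frequent events in the Gaussian model.** Assume that $J_2$ is non-empty. For $j\in J_2$ set

$$\varepsilon_j=\frac{a_j}N,\qquad\sigma_j^2=v\varepsilon_j(1-\varepsilon_j)\ge\frac v{2L},\qquad x_{ij}=\frac{\mathbf 1\{i\in A_j\}-\varepsilon_j}{\sigma_j}.$$

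Then

$$\sum_ix_{ij}=0,\qquad\tau\sum_ix_{ij}^2=1,\qquad|x_{ij}|\le\delta:=\sqrt{2L/v}.\tag{7}$$

Let $x_i=(x_{ij})_{j\in J_2}$ and $Z=\sum_{i\in T}x_i$, so that $Z_j=(S_j-m\varepsilon_j)/\sigma_j$. Put $\Lambda=2(\sqrt{2L}+1)$ and $\kappa=\lceil\log(2L)\rceil\ge2$. For large $C_0$,

$$(\kappa\Lambda)^3\delta\le1,\qquad8\Lambda^2\delta^2\sqrt v\le1,\qquad\Lambda^2\le\sqrt v.\tag{8}$$

Define $u_{jr}=\min\{(k_{jr}-m\varepsilon_j)/\sigma_j,\sqrt{2L}\}$. Then $S_j\ge k_{jr}$ implies $Z_j\ge u_{jr}$, and

$$\bar\Phi(u_{jr})\le4rw_j.\tag{9}$$

Indeed, if $u_{jr}=\sqrt{2L}$, the left side is at most $e^{-L}$. If $0\le u_{jr}<\sqrt{2L}$, use (F3) and $\operatorname{Var}S_j\ge\sigma_j^2$. If $u_{jr}<0$, then (F3) at $z=0$ gives $rw_j\ge1/4$.

Let $\mathcal R=\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$, so that $|\mathcal R|\le2L\le e^\kappa$. With $\psi(y)=1/(1+e^{-y})$, define

$$U_r(z)=\frac1r\sum_{j\in J_2}\psi\big(\Lambda(z_j-u_{jr})\big),\qquad U=\max_{r\in\mathcal R}U_r .$$

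If $Y$ is a standard logistic variable, then $rU_r(z)=E_Y\#\{j:z_j\ge u_{jr}-Y/\Lambda\}$. The normal hazard rate is at most $\Lambda/2$ on $(-\infty,\sqrt{2L}]$. By (9), every $j$ counted here therefore satisfies $2\bar\Phi(|z_j|)\le8rw_je^{Y_+/2}$. Since $Ee^{Y_+/2}<\infty$,

$$U(z)\le C\sup_{s>0}s^{-1}\#\{j:2\bar\Phi(|z_j|)\le w_js\}.$$

Let $Z^G=\sum_ig_ix_i$, where the $g_i$ are independent $N(0,\tau)$ variables. By (7) and Lemma 2,

$$P(U(Z^G)>\lambda)\le C\beta/\lambda.\tag{10}$$

**Step 4: independent assignment.** We transfer (10) to $Z^*=\sum_i\xi_ix_i$, where $\xi_i=\mathbf 1\{i\in T^*\}-\theta$. We use Lindeberg's method with a smoothed maximum and a random order of replacement (compare Chernozhukov, Chetverikov and Kato, 2013; Deng and Zhang, 2020). The test function is chosen to make the error multiplicative:

$$W=\sum_{r\in\mathcal R}(U_r/\lambda)^\kappa,\qquad\chi=\frac W{1+W}.$$

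We have $\frac12\mathbf 1\{U>\lambda\}\le\chi\le\min\{1,(eU/\lambda)^2\}$. Integrating (10) gives $E\chi(Z^G)\le C\beta/\lambda$.

Expand $W=\sum_\omega W_\omega$. Each term is a positive constant times a product of $\kappa$ logistic factors, with coordinates $j_1(\omega),\dots,j_\kappa(\omega)$. Put

$$b_{i\omega}=\Lambda\sum_{l=1}^\kappa|x_{i,j_l(\omega)}|,\qquad\Theta_i=\frac{\sum_\omega W_\omega b_{i\omega}^3}{1+W}.$$

Let primes denote derivatives in the direction $x_i$. As $|\psi^{(k)}|\le\psi$ for $k\le3$, Leibniz's rule gives $|W^{(k)}|\le\sum_\omega W_\omega b_{i\omega}^k$. Moreover,

$$\chi'''=\frac{W'''}{(1+W)^2}-\frac{6W'W''}{(1+W)^3}+\frac{6(W')^3}{(1+W)^4}.$$

Hölder's inequality for the weights $W_\omega/W$ now yields $|\chi'''|\le13\Theta_i$.

Both $\log W_\omega$ and $\log(1+W)$ are $\kappa\Lambda$-Lipschitz in the maximum norm. So (7) and (8) give, for all real $t$,

$$\Theta_i(z+tx_i)\le e^{|t|}\Theta_i(z),\qquad\tau\sum_i\Theta_i\le(\kappa\Lambda)^3\delta\,\chi\le\chi.\tag{11}$$

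Independently for each $i$, let $\eta_i=g_i$ with probability $s$ and $\eta_i=\xi_i$ otherwise. Write $Z(s)=\sum_i\eta_ix_i$, $Z^{(i)}=Z(s)-\eta_ix_i$ and $\Gamma(s)=E\chi(Z(s))$. Then

$$\Gamma'(s)=\sum_iE\big[\chi(Z^{(i)}+g_ix_i)-\chi(Z^{(i)}+\xi_ix_i)\big].$$

The first two moments of $g_i$ and $\xi_i$ agree, and $E|g_i|^3e^{|g_i|}+E|\xi_i|^3e^{|\xi_i|}\le C\tau$. Taylor's formula and (11) bound the $i$th term in absolute value by $C\tau E\Theta_i(Z^{(i)})$.

By (11) and independence,

$$E\Theta_i(Z(s))\ge Ee^{-|\eta_i|}\,E\Theta_i(Z^{(i)})\ge e^{-1}E\Theta_i(Z^{(i)}).$$

Summing over $i$ gives $|\Gamma'|\le C\Gamma$, and hence $\Gamma(0)\le C\Gamma(1)$. We conclude that

$$P(U(Z^*)>\lambda)\le C\beta/\lambda.\tag{12}$$

**Step 5: fixed group sizes.** We use the coupling of Hájek (1960). Draw $K\sim\mathrm{Bin}(N,\theta)$ independently of $T$. Obtain a set $T^*$ of size $K$ by adding to $T$, or removing from it, $d=|K-m|$ uniformly chosen subjects. This set has the required law, and $d\le2\sqrt v$ with probability at least $3/4$.

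Condition on $T$ and on such a $K$. By (7), $Z_j^*$ has mean $(1-\gamma)Z_j$, where $\gamma$ is $d/(N-m)$ or $d/m$. Thus $\gamma\le2/\sqrt v$. Its variance is at most $d\delta^2\le1/(4\Lambda^2)$.

Round the rank that attains $M_2$ up to an element $r$ of $\mathcal R$. The set $J=\{j\in J_2:Z_j\ge u_{jr}\}$ then has $|J|/r\ge M_2/2$. For $j\in J$, the mean of $Z_j^*$ is at least

$$u_{jr}-\gamma\sqrt{2L}\ge u_{jr}-1/\Lambda,$$

by (8). Chebyshev's inequality gives $P(Z_j^*<u_{jr}-2/\Lambda)\le1/4$. By Markov's inequality, with probability at least $1/2$, at least half of the $j\in J$ have $Z_j^*\ge u_{jr}-2/\Lambda$. Therefore

$$P\big(U(Z^*)\ge\psi(-2)M_2/4\ \big|\ T\big)\ge3/8 .$$

With (12), this proves (4) for $M_2$. ∎

### 2.3. Step-up procedures

Write $B(c)$ and $D(c)$ for the sums in (2) and (1) taken over all $n$ tests.

**Corollary 1.** *Let $\alpha\in(0,1)$. There is an absolute constant $C_1$ such that each of the following procedures controls the FDR at level $\alpha$, whatever the dependence between the responses.*

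*(a) Under Assumption 1, the BH procedure at level $\alpha$.*

*(b) Under Assumption 1(b), any step-up procedure with $B(c)\le\alpha$.*

*(c) Under Assumption 2 and condition (3) with $\beta=\alpha/(C_1\log(e/\alpha))$, any step-up procedure with $B(c)\le\beta$. If $F_j(t)\le t$, this includes BH at level $\beta$.*

*Proof.* If $F_j(t)\le t$, the constants $c_r=qr/n$ have $B(c)\le q$. Proposition 1 gives (a) and (b). For (c), note that $\log(e/\beta)\le(2+\log C_1)\log(e/\alpha)$. So (5) is at most $\alpha$ when $C_1$ is large. ∎

**Comments.** Since $B\le D$, part (b) admits every sequence admitted by Döhler's corollary. One may therefore start from the DBY constants and raise them as long as $B(c)\le\alpha$. The result rejects everything that DBY rejects.

In a randomised trial, the margins of false hypotheses can depend on the assignment. Part (c) still allows the reduction of Tarone (1990) based on the observed margins. Suppose $F_j(t)\le t$, and let $n'$ tests be able to attain a $p$-value at most $\beta$. The constants $\beta\min(1,r/n')$ are at most those obtained by counting true hypotheses only. The latter are non-random and have $B_I\le\beta$, so (4) applies.

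Two-sided binomial problems can be handled by running part (a) at level $\alpha/2$ in each direction. The FDP of the union is at most the sum of the two FDPs.

Part (a) also gives a randomised procedure for two independent samples of fixed sizes $N_g$. Draw independent Poisson$(\nu_g)$ numbers and use that many subjects from each group, rejecting nothing if either number exceeds $N_g$. The FDP is at most that of design (c), which needs only the marginal null hypotheses. For large groups, $\nu_g=N_g-3\sqrt{N_g}$ discards a vanishing fraction of the data.

**Example.** Take design (b) with $\theta=1/2$, $n=2000$, all $a_j=15$ and $\alpha=0.05$. The table gives the smallest total number of rejections at which each outcome can be rejected.

| $S_j$ | 15 | 14 | 13 | 12 |
|---|---|---|---|---|
| $2^{15}p_j$ | 1 | 16 | 121 | 576 |
| DBY | 10 | 160 | 1208 | never |
| Corollary 1(a) | 2 | 20 | 148 | 704 |

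For the last row, the earlier bound is $D(c)\approx0.159$, whereas $B(c)\approx0.0499$.

## 3. Discussion

For exact two-sample tests, arbitrary dependence between responses is much less harmful than arbitrary dependence between $p$-values. It costs nothing beyond (2) for one-sided conditional binomial tests. For Fisher's test it costs a factor that depends only on the level.

These gains come from the design assumptions, which (1) does not need. We have not evaluated the constants in Proposition 2. That result settles the order of the penalty under (3), but (1) may be numerically smaller for moderate $n$. Proposition 1 has no unspecified constants, although the binomial test is less efficient than Fisher's test for frequent events.

We do not know whether condition (3) can be dropped. The restriction to two-sample designs cannot: in paired designs every fixed correction of BH fails, as the appendix shows.

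## Appendix: McNemar's test

In a paired trial, independent fair bits $X_i$ decide which member of pair $i$ is treated. Consider a null response that is discordant exactly in pairs $1,\dots,s$, and let $y\in\{0,1\}^s$ record which member has the event. Its one-sided McNemar $p$-value is

$$\pi(s,d)=P(\mathrm{Bin}(s,1/2)\le d),\qquad d=\#\{i\le s:X_i\ne y_i\}.$$

**Proposition 3.** *For all $q,\varepsilon\in(0,1)$ there is a paired trial, with all hypotheses true, in which BH at level $q$ has FDR at least $1-\varepsilon$.*

**Comments.** Adding concordant pairs changes no $p$-value, so a condition like (3) would not help.

*Proof.* Fix $\ell$, let $N$ be a large multiple of $2^\ell$, and use $2N$ pairs. Choose disjoint blocks $E_1,\dots,E_\ell\subset\{1,\dots,N\}$ with $|E_i|=i2^i$. For a binary word $y$ of length at least $N$, put

$$\zeta(y)=\sum_{i\le\ell}2^{-i}\Big(\sum_{l\in E_i}y_l\bmod2\Big).$$

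For $N\le s<2N$, call $y\in\{0,1\}^s$ admissible if $\zeta(y)\le s/N-1<\zeta(y)+2^{-\ell}$. There are $2^{s-\ell}$ such words. Use each of them for $2^{2N-s}$ responses, so that $n=N2^{2N-\ell}$.

Given $X$, put $\zeta=\zeta(X)$ and $t=2^{-N(1+\zeta)}$. Let $s(d)$ be the least $s$ with $\pi(s,d)\le t$. Then $s(d)\ge N(1+\zeta)$. Also $\pi(s(d),d)>t/2$, because $\pi(s,d)\ge\pi(s-1,d)/2$.

Let $\mathcal K$ be the set of $k\in\{1,\dots,\ell-1\}$ for which binary digit $k+1$ of $\zeta$ is zero. For $k\in\mathcal K$, put $\rho_k=1/(32k2^k)$ and consider the integers $d$ with $\rho_k/2<d/N\le\rho_k$. These ranges are disjoint. For $s\le2N$,

$$2^s\pi(s,d)\le(2e/\rho_k)^{\rho_kN}\le2^{N2^{-k-1}}.$$

Hence $s(d)/N-1$ lies in $[\zeta,\zeta+2^{-k-1}]$. In particular, it is less than one and shares its first $k$ digits with $\zeta$.

Let $Q_d$ be the probability that flipping a uniform $d$-subset of the first $s(d)$ bits of $X$ gives an admissible word. This requires an even number of flips in each of $E_1,\dots,E_k$, and prescribed parities in the other blocks. As $N\to\infty$, the flips within the blocks are uniformly close in total variation to independent flips with probability $d/s(d)\in[\rho_k/4,\rho_k]$. Therefore

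$$2^\ell Q_d\ge\prod_{i\le k}2(1-\rho_ki2^i)\prod_{k<i\le\ell}\big(1-e^{-\rho_ki2^i/2}\big)-o(1)\ge\gamma_02^k-o(1),$$

where $\gamma_0=\frac{15}{16}\prod_{l\ge0}(1-e^{-2^l/32})>0$.

For $d\le s/3$ we have $2^{-s}\binom sd\ge\pi(s,d)/2$. The responses of length $s(d)$ at distance $d$ from $X$ thus number

$$2^{2N-s(d)}\binom{s(d)}dQ_d\ge2^{2N}tQ_d/4 .$$

They all have $p$-value at most $t$, and they are distinct for different $d$. Summing over the ranges of $d$ gives

$$\frac{\#\{j:p_j\le t\}}{nt}\ge\frac1{4N}\sum_d2^\ell Q_d\ge\frac{\gamma_0}{256}\sum_{k\in\mathcal K}\frac1k-o(1).$$

The digits of $\zeta(X)$ are independent fair bits, so the last sum tends to infinity in probability as $\ell\to\infty$. Choose first $\ell$ and then $N$ so that the right side exceeds $1/q$ with probability at least $1-\varepsilon$. On this event, $r=\#\{j:p_j\le t\}$ satisfies $p_{(r)}\le t\le qr/n$. So BH rejects at least one hypothesis, and every rejection is false. ∎
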